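# The Effective Rank Law for Learning from Overlapping and Noisy Label Proportions

Claude

*Autonomous unpublished manuscript*

## Abstract

The known optimal rates for Learning from Label Proportions (LLP) assume disjoint bags and exact counts. We determine the minimax regret when the learner receives an arbitrary linear report $Ay+\xi$ of the labels, where $A$ is independent of the data, $\xi$ is Gaussian noise, and the base rate of the labels can be estimated. Such a report is worth $d$ labeled examples, where $d$ is its effective rank. For exact counts, $d$ is the rank of $A$. Our algorithm attains slow and fast rates for general losses with finite second moments. Our lower bound holds for each individual scheme. It matches up to constants if the scheme is label-private, if its overlap is bounded, or if the labels are real-valued. Otherwise it matches up to a logarithm that cannot be removed. It follows that, at a fixed privacy level, overlapping bags of any size are as informative as bags of size one. It also follows from our method that exact counts on random bags undergo a sharp phase transition.

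## 1. Introduction

In LLP, a learner sees individual feature vectors but only aggregate labels, and must predict individual labels. Much of the recent interest comes from online advertising. A publisher holds the features of each click, an advertiser holds the conversions, and an interface releases conversion counts over groups of clicks, called *bags*.

For disjoint random bags, the theory has reached a simple answer: $m$ bags are worth about $m$ labeled examples, whatever their sizes. This makes large bags expensive. However, reports need not form a partition. The same click may appear in several breakdowns or in many rolling windows, and counts may be perturbed for privacy.

Overlap removes the independence between bags on which both the algorithms and the lower bounds rest. It also allows nonlinear decoding, since a few integer equations can determine many binary unknowns. We ask how many labeled examples a general collection of reports is worth.

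**Related work.** For $n$ examples in disjoint bags of size $k$, Busa-Fekete et al. (2023) obtained regret of order $k/\sqrt n$, and Li et al. (2024) obtained fast rates. Busa-Fekete et al. (2025) reached $\sqrt{k/n}$ and $k/n$ for square loss, up to logarithms. Our starting point is Applebaum et al. (2025). They obtain these rates for general, possibly unbounded, losses by running a median-of-means tournament on a centered bag-level estimator. They also treat unequal bag sizes and two kinds of multi-class report.

The closest later work is that of Chen et al. (2026). There, all label values are visible, and the pairing with the features is an unknown perfect matching of a known graph. They construct pseudo-labels from a bilinear form and prove slow rates for bounded losses in terms of a spectral effective sample size. Our estimator is also bilinear. Their model contains disjoint bags, but not overlapping or noisy counts, and their lower bounds concern specially constructed graphs.

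Overlapping bags appear in the computational work of Saket (2021), and Saket et al. (2022) take linear combinations of bags. Ghazi et al. (2023) study private label release without access to features, and Brahmbhatt et al. (2023) study privacy through weighted aggregation. Recovering *all* labels from counts is the coin-weighing or pooled-data problem (Erdős and Rényi, 1963; Lindström, 1965; Scarlett and Cevher, 2017; El Alaoui et al., 2019). We know of no earlier characterization of regret for general linear reports.

**Contributions.**

1. We give a learner whose guarantees are those of supervised learning with $d$ examples (Theorem 3.3). It needs only second moments of the loss. With exact histograms it has no explicit dependence on the number of classes.
2. We prove a matching lower bound scheme by scheme, against all learners (Theorem 4.1). Any gain from nonlinear decoding is at most logarithmic, and is constant for private schemes.
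3. We show that the cost of large bags comes from disjointness. With overlap, every bag size up to $n/2$ attains the best rate available to a linear Gaussian scheme at a given privacy level (Theorem 4.5).
4. We show that $m$ exact counts on random bags of size $k$ are worth $\Theta(m)$ examples below $m=2n/\log_2k$, and $\Theta(n)$ examples above it (Theorem 4.6).

## 2. Preliminaries and Notation

Examples $(x_i,y_i)$, $i\in[n]$, are drawn i.i.d. from a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$. The hypothesis class $\mathcal H$ is finite. We write
$$\mathcal L(h)=\mathbb E\,\ell(h(x),y),\qquad \widehat h^\star\in\arg\min_{h\in\mathcal H}\mathcal L(h),\qquad \mathrm{Reg}(h)=\mathcal L(h)-\mathcal L(\widehat h^\star).$$
The setting is *realizable* if $\mathcal H$ contains the Bayes predictor. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. Logarithms are natural unless marked, and $X^+$ is the pseudo-inverse of $X$.

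We encode labels as $\phi(y)\in\mathbb R^q$ and consider losses
$$\ell(\hat y,y)=f_1(\hat y)+\langle\phi(y),f_2(\hat y)\rangle .$$
Terms depending only on $y$ do not affect regret and are ignored. There are two models.

- **Scalar model.** Here $\{0,1\}\subseteq\mathcal Y\subseteq[0,1]$, $q=1$ and $\phi(y)=y$. This covers every loss for binary labels. After rescaling, it also covers the *total* multi-class setting of Applebaum et al.
- **Histogram model.** Here $\mathcal Y=\{0,\dots,c-1\}$, $q=c$ and $\phi(y)$ is the indicator vector of $y$. Every loss has the required form, with $f_1=0$.

### 2.1 The reporting problem

A *scheme* consists of $A\in\mathbb R^{m\times n}$ and $\Sigma=\mathrm{diag}(\sigma_1^2,\dots,\sigma_m^2)\succeq0$, both fixed independently of the data. The learner knows the scheme and observes $x_1,\dots,x_n$ together with
$$z_j=\sum_{i=1}^nA_{ji}\phi(y_i)+\xi_j,\qquad \xi_j\sim N(0,\sigma_j^2I_q/q),\qquad j\in[m].$$
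The noise vectors are independent of each other and of the data. Let $Z$ and $\Xi$ be the matrices with rows $z_j$ and $\xi_j$. Bags correspond to $0/1$ rows of $A$. Define
$$P=A^\top(AA^\top+\Sigma)^+A,\qquad d=\operatorname{tr}P,\qquad \nu=\mathbf 1^\top P\mathbf 1 .$$

We call $d$ the *effective rank*. It is the familiar number of degrees of freedom of ridge regression. If $\Sigma=0$, then $d=\operatorname{rank}A$. If $\Sigma\succ0$, then $d=\sum_\lambda\lambda/(1+\lambda)$, summed over the eigenvalues of $A^\top\Sigma^{-1}A$. The identity
$$v^\top Pv=\max_u\bigl\{2u^\top Av-\|A^\top u\|^2-u^\top\Sigma u\bigr\}\tag{1}$$
shows that $0\preceq P\preceq I$, and that deleting reports or increasing their noise can only decrease $P$.

The quantity $\nu$ measures information about the base rate $\mathbb E\phi(y)$. Some such information is necessary. For example, the reports $y_{2j-1}-y_{2j}$ have rank $n/2$ but cannot distinguish Bernoulli$(p)$ labels from Bernoulli$(1-p)$ labels. We call a scheme *anchored* if $\nu\ge d/2$. Either of the following conditions suffices.

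- One report is the grand total, with $\sigma_j^2\le n$. Then (1) gives $\nu\ge n/2\ge d/2$.
- Each example lies in exactly $\Delta$ bags, and all noise levels equal $\sigma$. Discard empty bags, so that $m\le n\Delta$. Taking $u\propto\mathbf 1$ in (1) gives $\nu\ge n\Delta/(\Delta+\sigma^2)$, which is at least $d$ by Jensen's inequality.

Finally, define the *overlap* $\Delta$, the *sensitivity* $\mu$, and the factor $\kappa$ by
$$\Delta=\max_i\sum_jA_{ji}^2,\qquad \mu^2=\max_i\sum_j\frac{A_{ji}^2}{\sigma_j^2},\qquad \kappa=\log\bigl(2+\min\{\Delta,\mu\}\bigr).$$
We set $\Delta=\infty$ if $A$ is not an integer matrix, and $\mu=\infty$ if some $\sigma_j=0$. For bags, $\Delta$ is the largest number of bags containing one example. A scalar scheme is $\mu$-Gaussian differentially private with respect to changing one label (Dong et al., 2022).

## 3. Estimators for Arbitrary Reports

Let $\bar d=\min\{d,\nu\}-1$, and assume $\bar d\ge1$. Put $P_1=P\mathbf 1\mathbf 1^\top P/\nu$ and $\omega=\operatorname{tr}P_1$, and define
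$$M=\frac{\bar d\,(1-\omega/\nu)}{d-\omega}\,(P-P_1)+\frac{\bar d}{\nu}\,P_1,\qquad W=MP^+A^\top(AA^\top+\Sigma)^+ .$$
The proofs for this section are in Appendix A.

**Lemma 3.1.** *We have $0\preceq M\preceq I$, $\operatorname{tr}M=\mathbf 1^\top M\mathbf 1=\bar d$, $WA=M$, and $W\Sigma W^\top\preceq M$.*

Assign to example $i$ the observable loss
$$\begin{aligned}
\widetilde\ell_i(h)&=(M\mathbf 1)_i\,f_1(h(x_i))+\bigl\langle (WZ)_i,f_2(h(x_i))\bigr\rangle\\
&=\sum_{j=1}^nM_{ij}\,\ell(h(x_i),y_j)+\bigl\langle (W\Xi)_i,f_2(h(x_i))\bigr\rangle .
\end{aligned}\tag{2}$$
The off-diagonal entries of $M$ sum to zero, so the mismatched pairs $(x_i,y_j)$ cancel in expectation. Hence $\bar d^{-1}\sum_i\widetilde\ell_i(h)$ is unbiased for $\mathcal L(h)$. For exact counts on disjoint bags of equal size, it is the estimator of Applebaum et al. with sample means substituted, up to a finite-sample normalization.

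### 3.1 The Clipped Tournament Algorithm

Median-of-means needs independent groups of bags, and these may no longer exist. We clip the individual terms instead. Let $\psi(u)=\max\{-1,\min\{u,1\}\}$, and for $B>0$ set
$$Q(h,h')=\frac B{\bar d}\sum_{i=1}^n\psi\!\left(\frac{\widetilde\ell_i(h)-\widetilde\ell_i(h')}{B}\right),$$
$$s^2(h,h')=\mathbb E_x\max_{y}\bigl(\ell(h(x),y)-\ell(h'(x),y)\bigr)^2 .$$

**Lemma 3.2.** *There is an absolute constant $C_0$ such that, for all $h,h'$, $B>0$ and $0<t\le\bar d$, with probability at least $1-15e^{-t}$,*
$$\bigl|Q(h,h')-\mathcal L(h)+\mathcal L(h')\bigr|\le C_0\left(\frac{s^2(h,h')}{B}+\frac{Bt}{\bar d}\right).$$

This is the bound one would have for $\bar d$ independent observations, although each term may depend on all $n$ labels. The proof splits (2) into a forward and a backward martingale, along with diagonal and noise terms. The martingale variances involve the triangular parts of $M$. We control these by ordering the examples through the paving theorem, an idea due to Oswald and Zhou (2017) in numerical analysis. The algorithm never computes this order.

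> **Algorithm 1: Clipped tournament.**
> **Input:** features, reports, target regret $\beta$, confidence $\delta$.
> 1. Set $t=\log(15|\mathcal H|/\delta)$ and $B=\beta\bar d/(8C_0t)$.
> 2. Discard every $h$ such that $Q(h,h')>\beta/2$ for some $h'\in\mathcal H$.
>
> **Output:** any remaining $\widehat h$, or an arbitrary hypothesis if none remains.

The elimination rule is that of Applebaum et al., who follow Lugosi and Mendelson (2020).

**Theorem 3.3.** *Consider any scheme in either label model. Suppose that $s^2(h,\widehat h^\star)\le V_0+V_1\mathrm{Reg}(h)$ for all $h\in\mathcal H$, where $V_0,V_1\ge0$. Algorithm 1 has regret at most $\beta$ with probability at least $1-\delta$, provided*
$$\min\{d,\nu\}\ge C\left(\frac{V_0}{\beta^2}+\frac{V_1}{\beta}+1\right)\log\frac{15|\mathcal H|}{\delta},$$
*where $C$ is an absolute constant.*

**Example 3.4.** Taking $V_1=0$ gives a slow rate for every loss with finite second moments, including log loss with square-integrable logits.

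For square loss $\|h(x)-\phi(y)\|^2$, let predictions lie in $[0,1]$ or in the simplex. The loss difference is $\langle h-h',h+h'-2\phi(y)\rangle$, so $s^2(h,h')\le8\,\mathbb E\|h-h'\|^2$. Realizability therefore gives $V_0=0$ and $V_1=8$.

### 3.2 The Multi-Class Case

For exact histograms, neither $d$ nor $\nu$ depends on $c$. On disjoint bags of size $k$, Theorem 3.3 requires only
$$n\gtrsim k\,(V_0/\beta^2+V_1/\beta+1)\log(15|\mathcal H|/\delta).$$
This removes the additional $c$-dependent terms from the histogram bound of Applebaum et al. and gives a fast rate for the Brier score.

## 4. The Minimax Regret of a Reporting Scheme

Fix a scheme. Let $R_{\rm ag}(N)$ be the infimum of those $\beta$ with the following property. For every class of $N$ hypotheses and every admissible loss with values in $[0,1]$, some learner has regret at most $\beta$ with probability at least $3/4$ under every $\mathcal D$. Define $R_{\rm re}(N)$ in the same way for square loss and realizable $\mathcal D$. Learners may be randomized and improper.

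**Theorem 4.1 (Effective rank law).** *Consider any anchored scheme in the scalar model, or any anchored scheme with $\Sigma=0$ in the histogram model. For all $N\ge16$,*
$$\min\left\{1,\sqrt{\frac{\log N}{\kappa d}}\right\}\lesssim R_{\rm ag}(N)\lesssim\min\left\{1,\sqrt{\frac{\log N}{d}}\right\},$$
$$\min\left\{1,\frac{\log N}{\kappa d}\right\}\lesssim R_{\rm re}(N)\lesssim\min\left\{1,\frac{\log N}{d}\right\}.$$
*If $\mathcal Y=[0,1]$, then $\kappa$ may be replaced by $1$.*

The bounds thus match up to constants whenever $\mu=O(1)$ or $\Delta=O(1)$. No assumption is made on bag sizes, on the pattern of intersections, or on the conditioning of $A$.

The lower bound has two steps, both proved in Appendix B. Let $\zeta_1,\dots,\zeta_n$ be independent uniform signs, and generate labels by one of the rules
$$\text{(a) }\ y_i=\frac{1+\zeta_i}2,\qquad\qquad\text{(b) }\ y_i=\frac12+\frac{\zeta_i+U_i}4,$$
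where the $U_i$ are independent and uniform on $[-1,1]$. Let $T$ contain each index independently with probability $\tau$, and define
$$J(\tau)=\mathbb E_T\,I(\zeta_T;Z).$$

The first step combines Fano's inequality with the known comparison between binary symmetric and erasure channels (Samorodnitsky, 2016; Polyanskiy and Wu, 2017).

**Lemma 4.2.** *Let $Z$ be a randomized function of the labels, and use either rule whose labels lie in $\mathcal Y$. For $N\ge16$ and $\tau\in(0,1)$,*
$$\min\{R_{\rm ag}(N)^2,R_{\rm re}(N)\}\gtrsim\tau\min\{1,\log N/J(\tau)\}.$$

The second step is the main one.

**Lemma 4.3.** *For every scalar scheme, $J(1/2)\lesssim\kappa d$ under rule (a), and $J(1/2)\le2d$ under rule (b).*

Bounding $J$ by the total information in the report would lose a factor $\log k$, even for a single bag. We instead write $J$ as a difference of two mutual informations and compare both with Gaussian log-determinants. The terms that grow with the bag size then cancel.

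**Example 4.4.** Arrange the examples on a cycle, and report exact counts on windows of length $k\le n/2$ with stride $k'$, where $k'\mid k\mid n$. The windows that do not wrap around are linearly independent, so $d\asymp n/k'$. One window together with the differences of consecutive windows forms an equivalent scheme with $\Delta\le3$. Rolling counts are therefore worth $\Theta(n/k')$ examples, regardless of their length.

### 4.1 Large Bags at a Fixed Privacy Level

A partition into bags of size $k$, with noise variance $\mu^{-2}$, has $d=n/(k+\mu^{-2})$. Overlap removes the dependence on $k$.

**Theorem 4.5.** *Let $0<\mu\le1$, $k\mid n$ and $k\le n/2$. Every scalar scheme of sensitivity $\mu$ has $d\le n\mu^2$. There is an anchored scheme of sensitivity $\mu$, consisting of $\lceil k\mu^2\rceil$ partitions into bags of size $k$, with $d\ge n\mu^2/12$. For this scheme and $N\ge16$,*
$$R_{\rm ag}(N)^2\asymp R_{\rm re}(N)\asymp\min\{1,\log N/(n\mu^2)\}.$$

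At constant $\mu$, this saves a factor of order $k$ in sample size over disjoint bags, with the same bag size and privacy guarantee.

### 4.2 Exact Counts on Random Bags

The factor $\kappa$ cannot be dropped from Theorem 4.1. There are $0/1$ matrices with $O(n/\log n)$ rows that are injective on $\{0,1\}^n$ (Lindström, 1965). With the grand total added, such a scheme has $d=O(n/\log n)$ and $\kappa=O(\log n)$, yet it reveals all $n$ labels. For random bags, we can locate the point where this gain appears.

**Theorem 4.6.** *Fix $\varepsilon\in(0,1)$. Let the labels be binary, $\log^2n\le k\le n/2$, and $m\ge\log n$. Place each example in each of $m$ bags independently with probability $k/n$, and report the exact counts and the grand total. Success probabilities include the draw of the bags. Set*
$$n_{\rm eff}=\begin{cases}m&\text{if }m\le(1-\varepsilon)\,2n/\log_2k,\\ n&\text{if }m\ge(1+\varepsilon)\,2n/\log_2k.\end{cases}$$
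*For $n\ge n_0(\varepsilon)$ and $N\ge16$, both $R_{\rm ag}(N)^2$ and $R_{\rm re}(N)$ are $\Theta_\varepsilon(\min\{1,\log N/n_{\rm eff}\})$.*

The second case follows from a first-moment recovery argument of the kind used in coin weighing. The new part is the first case. Arbitrarily close to the recovery threshold, each count is still worth only a constant number of examples. Theorems 4.5 and 4.6 are proved in Appendix C.

## 5. Conclusions and Limitations

The number of bags governs disjoint LLP because it equals the rank of the report. With overlap and noise, the effective rank takes its place.

Our results concern finite classes, Gaussian noise, and schemes chosen independently of the data. They are worst-case over $\mathcal D$, and problems with rare or nearly deterministic labels may be easier. For discrete labels with both $\Delta$ and $\mu$ large, we do not determine where each scheme lies within the factor $\kappa$. For noisy histograms we prove only the upper bound. Finally, the constant inherited from the paving theorem is large, and we report no experiments.

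## A. Proofs for Section 3

### A.1 Proof of Lemma 3.1

Cauchy–Schwarz gives $0\preceq P_1\preceq P$. Since $P_1$ has rank one, $\omega\le1$. Both coefficients in the definition of $M$ lie in $[0,1]$, because $\bar d\le d-\omega$, $\bar d\le\nu$ and $\omega\le\nu$. Thus $0\preceq M\preceq P\preceq I$.

The trace of $M$ is $\bar d(1-\omega/\nu)+\bar d\omega/\nu=\bar d$. Since $(P-P_1)\mathbf 1=0$, we also have $\mathbf 1^\top M\mathbf 1=\bar d$.

The relation $0\preceq M\preceq P$ implies $MP^+P=M$ and $M^{1/2}P^+M^{1/2}\preceq I$. Therefore $WA=M$, and
$$W\Sigma W^\top\preceq W(AA^\top+\Sigma)W^\top=MP^+M\preceq M.\qquad\square$$

### A.2 Proof of Lemma 3.2

**Step 1: ordering the examples.** We use the paving theorem of Marcus et al. (2015). There is an absolute integer $r_0$ such that the indices of any symmetric matrix $X$ with zero diagonal can be split into at most $r_0$ parts whose principal submatrices have operator norm at most $\|X\|/2$.

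It follows by induction on the dimension that, in some ordering, the strictly lower triangular part of $X$ has norm at most $2r_0\|X\|$. Indeed, if $X\ne0$, all parts are proper subsets. List them consecutively and order each by induction. The diagonal blocks contribute at most $r_0\|X\|$. The remainder is a sum of at most $r_0$ submatrices of $X$, one for each block row, and contributes at most $r_0\|X\|$.

Apply this to $M$ minus its diagonal, which has norm at most $1$, and renumber the examples. The strictly lower triangular part $L$ of $M$ then satisfies
$$\|L\|\le C_1:=2r_0,\qquad\|L\|_F^2\le\operatorname{tr}M^2\le\bar d .$$
Lemma 3.1 also gives $\|M\mathbf 1\|^2\le\bar d$ and $\sum_iM_{ii}^2\le\bar d$.

**Step 2: decomposition.** Write
$$g(x,y)=\ell(h(x),y)-\ell(h'(x),y),\qquad g_2(x)=f_2(h(x))-f_2(h'(x)),$$
and let $G(x)=\max_y|g(x,y)|$. Then $s^2=\mathbb EG^2$, and we may assume $0<s<\infty$. In both label models, $\|g_2(x)\|^2/q\le4G(x)^2$.

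Let $g_0(x)=\mathbb E_{y'}g(x,y')$, where $y'$ has the marginal label distribution, and put $\bar g=g-g_0$. By (2), $\widetilde\ell_i(h)-\widetilde\ell_i(h')=\sum_{r=1}^4X_{r,i}$, where
$$\begin{aligned}
X_{1,i}&=(M\mathbf 1)_i\,g_0(x_i)+M_{ii}\,\bar g(x_i,y_i),&\qquad X_{2,i}&=\sum_{j<i}M_{ij}\,\bar g(x_i,y_j),\\
X_{3,i}&=\sum_{j>i}M_{ij}\,\bar g(x_i,y_j),& X_{4,i}&=\langle(W\Xi)_i,g_2(x_i)\rangle .
\end{aligned}$$

For $r\ne3$, reveal $\Xi$ and then the examples in increasing order. For $r=3$, use decreasing order. Each sequence $(X_{r,i})_i$ is adapted to its filtration. Let $a_r$ and $v_r$ be the sums over $i$ of its first and second moments, conditioned on the preceding step.

**Step 3: clipping.** Put $\chi(u)=\psi(u)+80\min\{u^2,1\}$. Then
$$\psi(u_1+u_2+u_3+u_4)\le\sum_r\chi(u_r).$$
This is immediate if every $|u_r|\le1/4$. Otherwise the right side is at least $-4+5=1$.

We also have $|\chi(u)|\le81\min\{|u|,1\}$ and $\chi(u)\le u+81u^2$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we get
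$$e^{\chi(u)/81}\le1+u/81+2u^2 .$$
As in Catoni (2012), successive conditioning now shows that
$$\mathbb E\exp\left(\frac1{81}\sum_i\chi(X_{r,i}/B)-\frac{a_r}{81B}-\frac{2v_r}{B^2}\right)\le1 .$$
Apply Markov's inequality for each $r$, to both $X_{r,i}$ and $-X_{r,i}$. With probability at least $1-8e^{-t}$,
$$\Bigl|\bar d\,Q(h,h')-\sum_ra_r\Bigr|\le\frac{162}B\sum_rv_r+324Bt.\tag{3}$$

**Step 4: conditional means.** By Lemma 3.1,
$$a_1=\bar d\,\mathbb Eg_0+\bar d\,\mathbb E\bar g=\bar d\,(\mathcal L(h)-\mathcal L(h')).$$
Let $b(y)=\mathbb E_x\bar g(x,y)$, where $x$ has its marginal distribution. The variables $b(y_j)$ are independent and centered, and they lie in an interval of length $2s$. By the symmetry of $M$,
$$a_2+a_3=\sum_j\bigl((M\mathbf 1)_j-M_{jj}\bigr)b(y_j).$$
The coefficient vector has norm at most $2\sqrt{\bar d}$, so this sum is sub-Gaussian with variance proxy $4\bar ds^2$.

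The variable $a_4=\mathbf 1^\top W\Xi\,\mathbb Eg_2$ is centered Gaussian, with variance
$$\mathbf 1^\top W\Sigma W^\top\mathbf 1\;\|\mathbb Eg_2\|^2/q\le4\bar ds^2.$$
Hence, with probability at least $1-4e^{-t}$,
$$|a_2+a_3+a_4|\le4s\sqrt{2\bar dt}\le3\bigl(s^2\bar d/B+Bt\bigr).\tag{4}$$

**Step 5: conditional second moments.** Since $|g_0|\le G$ and $|\bar g|\le2G$, we have $v_1\le10\bar ds^2$. Each of $v_2,v_3,v_4$ has the form
$$\mathbb E_x\bigl[4G(x)^2\,\|Fu(x)\|^2\bigr],$$
where $x$ is independent of the sample.

- For $v_2$ and $v_3$, take $F=L$ and $F=L^\top$ respectively, with $u_j(x)=\bar g(x,y_j)/(2G(x))$.
- For $v_4$, write $\Xi=\Sigma^{1/2}\Xi_0/\sqrt q$ with $\Xi_0$ standard Gaussian. Take $F=W\Sigma^{1/2}$ and $u(x)=\Xi_0g_2(x)/(2\sqrt q\,G(x))$.

Set $u(x)=0$ where $G(x)=0$. In every case $\|F\|\le C_1$ and $\|F\|_F^2\le\bar d$. For fixed $x$, the coordinates of $u(x)$ are independent, centered and $1$-sub-Gaussian. With $\lambda=1/(4C_1^2)$ and an independent standard Gaussian vector $\gamma$,
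$$\mathbb Ee^{\lambda\|Fu(x)\|^2}=\mathbb Ee^{\sqrt{2\lambda}\langle\gamma,Fu(x)\rangle}\le\mathbb Ee^{\lambda\|F^\top\gamma\|^2}=\det(I-2\lambda FF^\top)^{-1/2}\le e^{2\lambda\bar d}.$$

Now apply Jensen's inequality to the probability measure with density $G^2/s^2$ relative to the law of $x$. This gives $\mathbb E\exp(\lambda v_r/(4s^2))\le e^{2\lambda\bar d}$. So, with probability at least $1-3e^{-t}$,
$$\max\{v_2,v_3,v_4\}\le4s^2(2\bar d+4C_1^2t)\lesssim s^2\bar d.\tag{5}$$
Combining (3), (4) and (5) proves the lemma. $\square$

### A.3 Proof of Theorem 3.3

For large enough $C$, the assumption gives $t\le\bar d$ and $B\ge8C_0(V_0/\beta+V_1)$. Also,
$$s^2(h,\widehat h^\star)\le(V_0/\beta+V_1)\max\{\beta,\mathrm{Reg}(h)\}.$$
By Lemma 3.2 and a union bound, with probability at least $1-\delta$, every $h\in\mathcal H$ satisfies
$$Q(h,\widehat h^\star)\ge\mathrm{Reg}(h)-\tfrac14\max\{\beta,\mathrm{Reg}(h)\}.$$
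Thus every $h$ with regret above $\beta$ is discarded. Moreover, $Q(\widehat h^\star,h)=-Q(h,\widehat h^\star)\le\beta/4$ for all $h$, so $\widehat h^\star$ remains. $\square$

## B. Proof of the Effective Rank Law

We use two elementary facts. First, if $T$ contains each index independently with probability $\tau$, then every set function $f$ satisfies
$$\frac{\mathrm d}{\mathrm d\tau}\mathbb Ef(T)=\sum_i\mathbb E\bigl[f(T\cup\{i\})-f(T\setminus\{i\})\bigr].\tag{6}$$
Second, differentiation in $\log K$ shows that, for $\lambda\ge0$ and $K\ge1$,
$$\log\frac{1+\lambda}{1+\lambda/K}\le\frac{\lambda}{1+\lambda}\log K.\tag{7}$$

### B.1 Proof of Lemma 4.2

Set $\rho^2=\tau\min\{1,\log N/(4J(\tau))\}$. Let $\theta$ be uniform on $[N]$, and let $x$ be uniform on $\{\pm1\}^N$. Draw a sign $\zeta$ with $\mathbb E[\zeta\mid x]=\rho x^{(\theta)}$, and generate $y$ by rule (a) or (b). The regression function is
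$$\eta_\theta(x)=(1+\rho'x^{(\theta)})/2,$$
where $\rho'=\rho$ under (a) and $\rho'=\rho/2$ under (b).

**Small regret identifies $\theta$.** For square loss, use the class $\{\eta_\theta\}$. The regret of $h$ is $\mathbb E(h-\eta_\theta)^2$, and distinct members of the class are at squared distance $\rho'^2/2$. Regret below $\rho'^2/8$ therefore identifies $\theta$.

For the agnostic problem, use $h_\theta=(1+x^{(\theta)})/2$ and the loss $\hat y+y(1-2\hat y)$, with $\hat y\in[0,1]$. The regret is $\rho'\,\mathbb E|h-h_\theta|$, and distinct members are at $L_1$ distance $1/2$. Regret below $\rho'/4$ identifies $\theta$.

**The data do not identify $\theta$.** Let $u_i=x_i^{(\theta)}$. The marginal laws of the features and of $Z$ do not depend on $\theta$. For fixed $\theta$, all other feature coordinates are independent of $(u,Z)$. Comparing with the product of the two marginals gives
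$$I(\theta;x_1,\dots,x_n,Z)\le I(u;Z).$$

Each $u_i$ is the output of a binary symmetric channel with input $\zeta_i$ and correlation $\rho$. This channel contracts mutual information by a factor $\rho^2$ for every input law (Ahlswede and Gács, 1976). Let $e_i$ independently reveal $\zeta_i$ with probability $\rho^2$ and be an erasure otherwise. For $V=(e_1,\dots,e_{i-1},u_{i+1},\dots,u_n)$,
$$I(u_i;Z\mid V)\le\rho^2I(\zeta_i;Z\mid V)=I(e_i;Z\mid V).$$
Replacing the coordinates one at a time yields $I(u;Z)\le I(e;Z)=J(\rho^2)$.

By (6) and the independence of the signs,
$$J'(\tau)=\sum_i\mathbb E\,I(\zeta_i;Z,\zeta_{T\setminus\{i\}}),$$
which is nondecreasing in $\tau$. Thus $J$ is convex with $J(0)=0$, and
$$J(\rho^2)\le\rho^2J(\tau)/\tau\le\tfrac14\log N.$$
Since $N\ge16$, Fano's inequality shows that every estimator of $\theta$ fails with probability at least $1/2$. $\square$

### B.2 Proof of Lemma 4.3

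**Rule (a), bound in terms of $\mu$.** Assume $\Sigma\succ0$. For a matrix $F$ with columns $a_i$ and a standard Gaussian vector $\gamma$, define
$$Y_S=\sum_{i\in S}a_i\zeta_i+\gamma,\qquad\Phi_F(\tau)=\mathbb E_S\,I(\zeta_S;Y_S),$$
where $S$ contains each index independently with probability $\tau$. Sums over $\lambda$ run over the eigenvalues of $FF^\top$. The Gaussian maximum entropy bound gives
$$\Phi_F(1)\le\tfrac12\sum_\lambda\log(1+\lambda).\tag{8}$$
We claim that, if every $\|a_i\|\le1$, then
$$\Phi_F(1/2)\ge\tfrac12\sum_\lambda\log(1+\lambda/2)-\tfrac12\sum_\lambda\frac{\lambda}{1+\lambda}.\tag{9}$$

The argument adapts successive linear decoding (Varanasi and Guess, 1997) to binary inputs arriving in random order. By (6) and the chain rule,
$$\Phi_F'(\tau)=\sum_i\mathbb E_S\,I(\zeta_i;Y_{S\cup\{i\}}).$$
Let $D=(I+\tau FF^\top)^{-1}$, $\alpha_i=a_i^\top Da_i$ and $R_i=a_i^\top DY_{S\cup\{i\}}$. Averaged over $S$, the vector $Y_{S\setminus\{i\}}$ is centered, independent of $\zeta_i$, and has covariance at most $D^{-1}$. Hence
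$$\mathbb E[\zeta_iR_i]=\alpha_i,\qquad\mathbb ER_i^2\le\alpha_i^2+\alpha_i .$$
Since $S$ is independent of $\zeta_i$, data processing, Pinsker's inequality and Cauchy–Schwarz give
$$\mathbb E_S\,I(\zeta_i;Y_{S\cup\{i\}})\ge I(\zeta_i;R_i)\ge\tfrac12\mathbb E\bigl(\mathbb E[\zeta_i\mid R_i]\bigr)^2\ge\frac{\alpha_i}{2(1+\alpha_i)}\ge\frac{\alpha_i-\alpha_i^2}2 .$$
Because $\|a_i\|\le1$, we have $\alpha_i^2\le a_i^\top D^2a_i$. Summing over $i$,
$$\Phi_F'(\tau)\ge\frac12\sum_\lambda\left(\frac{\lambda}{1+\tau\lambda}-\frac{\lambda}{(1+\tau\lambda)^2}\right).$$
Integrating over $[0,1/2]$ proves (9).

Now take $F=\Sigma^{-1/2}A$ and $\bar\mu=\max\{1,\mu\}$. The report is equivalent to $F\zeta+2\gamma$, a noisier version of $Y_{[n]}$. For each $T$, the chain rule gives
$$I(\zeta_T;Y_{[n]})=I(\zeta;Y_{[n]})-I(\zeta_{T^c};Y_{T^c}).$$
Thus $J(1/2)\le\Phi_F(1)-\Phi_F(1/2)$. Data processing also gives $\Phi_F\ge\Phi_{F/\bar\mu}$. Apply (8) to $F$ and (9) to $F/\bar\mu$, and then use (7):
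$$J(1/2)\le\frac12\sum_\lambda\log\frac{1+\lambda}{1+\lambda/(2\bar\mu^2)}+\frac d2\le\frac d2\bigl(1+\log(2\bar\mu^2)\bigr).\tag{10}$$

**Rule (a), bound in terms of $\Delta$.** Let $A\ne0$ be an integer matrix, with arbitrary noise levels. Among the rows with $\sigma_j<1$, choose a maximal linearly independent family $A_0$, consisting of $r$ rows. Form a new report $Z'$ from these rows with unit noise, together with the unchanged rows having $\sigma_j\ge1$. Its effective rank is at most $d$ by (1), and its squared sensitivity is at most $\Delta$.

The original report can be simulated from $(Z',A_0y)$. Since $A_0y$ is an integer vector, it is determined by $Z'$ and the rounded values of $r$ standard Gaussians. Hence $H(A_0y\mid Z')\lesssim r$. Applying (10) to $Z'$ gives
$$J(1/2)\lesssim d\log(2\Delta)+r .$$

To bound $r$, choose a nonsingular $r\times r$ submatrix $F$ of $A_0$. The eigenvalues of $FF^\top$ satisfy
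$$\prod_\lambda\lambda\ge1,\qquad\sum_\lambda\lambda\le r\Delta,\qquad\sum_\lambda\frac{\lambda}{1+\lambda}\le d .$$
The first inequality uses integrality. The last holds because $FF^\top\preceq A_0A_0^\top$ and the scheme $(A_0,I)$ has effective rank at most $d$. Using $1+\lambda\ge2\sqrt\lambda$, and then (7) with $K=2\Delta$,
$$r\log2\le\sum_\lambda\log(1+\lambda)\le\frac r2+d\log(2\Delta).$$
So $r\le6d\log(2\Delta)$. Together with (10), this proves $J(1/2)\lesssim\kappa d$.

**Rule (b).** Delete redundant exact reports. This changes neither $J$ nor $P$, and it makes $\Gamma=AA^\top+\Sigma$ invertible. Up to an invertible affine map, $Z$ is a noisier version of
$$Y=\sqrt3\,\Gamma^{-1/2}A\zeta+OX,\qquad O=\Gamma^{-1/2}[A,\ \Sigma^{1/2}],\qquad X=(\sqrt3\,U,\gamma).$$

Write $\mathsf h$ for differential entropy. The inequality of Zamir and Feder (1993), see also Rioul (2011), states the following. If $O$ has orthonormal rows and columns $O_i$, and $X$ has independent coordinates, then $\mathsf h(OX)\ge\sum_i\|O_i\|^2\,\mathsf h(X_i)$.

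Here the squared column norms sum to $m$, and the first $n$ of them sum to $d$. Since $\mathsf h(\sqrt3U_i)=\frac12\log12$,
$$\mathsf h(OX)\ge\frac m2\log(2\pi e)-\frac d2\log\frac{\pi e}6 .$$
The covariance of $Y$ is $I+3\Gamma^{-1/2}AA^\top\Gamma^{-1/2}$, so $\mathsf h(Y)\le\frac m2\log(2\pi e)+\frac32d$. Therefore
$$J(1/2)\le I(\zeta;Y)=\mathsf h(Y)-\mathsf h(OX)\le2d.\qquad\square$$

### B.3 Proof of Theorem 4.1

The upper bounds follow from Theorem 3.3, using $\min\{d,\nu\}\ge d/2$ and $(V_0,V_1)=(1,0)$ or $(0,8)$. When $d\lesssim\log N$, they hold because the losses are bounded.

The scalar lower bounds follow from Lemmas 4.2 and 4.3 with $\tau=1/2$. For exact histograms, use only the classes $0$ and $1$. The report is then equivalent to $Ay$, and the Brier regret is at least the squared error in coordinate $1$. The same lower bounds therefore apply. $\square$

## C. Proofs for Specific Schemes

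### C.1 Proof of Theorem 4.5

Every scheme of sensitivity $\mu$ satisfies $d\le\operatorname{tr}(A^\top\Sigma^{-1}A)\le n\mu^2$.

Take $\Delta=\lceil k\mu^2\rceil$ independent uniform partitions into bags of size $k$, with noise variance $\sigma^2=\Delta/\mu^2$. The scheme is anchored and has sensitivity $\mu$. The matrix $K=A^\top A/\sigma^2$ has diagonal entries $\mu^2$ and satisfies $K\mathbf 1=k\mu^2\mathbf 1$.

Let $S_1$ and $S_2$ be the sum and the sum of squares of its other $n-1$ eigenvalues. Then $S_1=(n-k)\mu^2$. Each off-diagonal entry of $K$ is $\mu^2/\Delta$ times a $\mathrm{Bin}(\Delta,\frac{k-1}{n-1})$ variable, and $\frac{k-1}{n-1}\le\frac kn$. Hence
$$\mathbb ES_2\le n\mu^4+n^2\mu^4\left(\frac{k}{n\Delta}+\frac{k^2}{n^2}\right)-k^2\mu^4\le2n\mu^2 .$$
Fix partitions with $S_2\le2n\mu^2$. By Cauchy–Schwarz,
$$d\ge\frac{S_1^2}{S_1+S_2}\ge\frac{n\mu^2}{12}.$$
Theorem 4.1 applies with $\kappa\le\log3$. $\square$

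### C.2 Proof of Theorem 4.6

Let $A$ consist of the $m$ random rows, put $p=k/n\le1/2$, and let $\mathcal E$ be the binary entropy function. Consider a row $a$ and a vector $w\in\{0,\pm1\}^n$ with $j$ nonzero entries. Fourier inversion and $e^{-z}\le1/(1+z)$ give
$$\Pr(\langle a,w\rangle=0)\le\frac1{2\pi}\int_0^{2\pi}e^{-jp(1-p)(1-\cos\vartheta)}\,\mathrm d\vartheta\le\frac1{\sqrt{1+2jp(1-p)}} .$$
Consequently,
$$\Pr(Aw=0)\le(1+jk/n)^{-m/2}.\tag{11}$$

**Below the threshold.** For large $n$, we have $m\le n/2$. In a subspace of dimension at most $n/2$, at least $n/2$ coordinates are determined by the others. A new row therefore lies in the span of the preceding rows with probability at most $(1-p)^{n/2}\le e^{-k/2}$. Thus $\operatorname{rank}A=m$ with probability $1-o(1)$. The grand total gives $\nu=n$, and Theorem 3.3 with $\delta=1/8$ yields the upper bounds.

For the lower bounds, use rule (a) and regard $A$ as part of the report. Choose $\tau,u_0\in(0,1/2)$, depending only on $\varepsilon$, such that
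$$\mathcal E(u_0)+\log(1+\tau)\le\varepsilon\log2.$$
With $S=T^c$, and allowing $\log(n+1)$ for the grand total,
$$J(\tau)\le H(Ay\mid A)-H(A_Sy_S\mid A,S)+\log(n+1).$$
An integer variable of variance $v$ has entropy at most $\frac12\log(2\pi e(v+1/12))$. By subadditivity and Jensen's inequality, $H(Ay\mid A)\le\frac m2\log(6k)$.

Let $y'$ be an independent copy of $y$. Let $w$ equal $y-y'$ on $S$ and zero elsewhere. Shannon entropy dominates collision entropy, so Jensen's inequality gives
$$H(A_Sy_S\mid A,S)\ge-\log\Pr(Aw=0).$$
Each possible support of $w$ has probability at most $((1+\tau)/2)^n$. The support therefore has size at most $u_0n$ with probability at most
$$e^{n\mathcal E(u_0)}\left(\frac{1+\tau}2\right)^n\le2^{-(1-\varepsilon)n}\le k^{-m/2}.$$
By (11), $\Pr(Aw=0)\le2(u_0k)^{-m/2}$. It follows that
$$J(\tau)\le\frac m2\log\frac6{u_0}+\log(2n+2)=O_\varepsilon(m).$$
Lemma 4.2 completes this case.

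**Above the threshold.** Fix any $y\in\{0,1\}^n$. By (11), the probability that another binary vector gives the same counts is at most
$$\sum_{j=1}^n\binom nj(1+jk/n)^{-m/2}.$$
With $u=j/n$, the logarithm of the $j$th term is at most
$$n\left(\mathcal E(u)-(1+\varepsilon)\log2\cdot\frac{\log(1+uk)}{\log k}\right).$$
Since $k\to\infty$, we can bound the terms in four ranges.

- If $u\ge k^{-\varepsilon/4}$, the logarithm is at most $-\frac12\varepsilon n\log2$.
- If $k^{-1/2}\le u<k^{-\varepsilon/4}$, then $\mathcal E(u)=o(1)$ and the logarithm is at most $-n/4$.
- If $1/k\le u<k^{-1/2}$, then $\mathcal E(u)=o(1/\log k)$ and the logarithm is $-\Omega(n/\log k)$.
- If $u<1/k$, use $\binom nj\le n^j$ and $\log(1+uk)\ge uk\log2$. The term is at most $\bigl(ne^{-k(\log2)^2/\log k}\bigr)^j$, whose base tends to zero because $k\ge\log^2n$.

The sum is thus $o(1)$, uniformly in $y$. The learner can recover all labels with probability $1-o(1)$ and apply Theorem 3.3 with $A=I$, $\Sigma=0$ and $\delta=1/8$. The matching lower bounds follow from Lemma 4.2 and $J(1/2)\le n$. $\square$
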